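# Cylindrical Mixtures with Unspecified Component Laws: Root-$N$ Estimation, Direct Dependence and a Classwise Test of the von Mises–Fisher Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cylindrical mixture, each latent class has a law for a direction in $\mathbb S^{m-1}$ and a linear regression of a vector in $\mathbb R^d$ on that direction. We develop inference when neither the directional laws nor the error laws are specified. If the regression matrices are distinct, one estimator recovers the number of classes and is asymptotically normal for the matrices at rate $N^{-1/2}$. The errors need no moments, symmetry or density, and the directional densities need no smoothness. Under two rank conditions, classes may also share a matrix. This yields a test of direct dependence against dependence through a latent class. For any class with a matrix of its own, we construct a test of von Mises–Fisher against Fisher–Bingham directions. Its null limit is chi-squared whatever the error laws and the directional laws of the other classes, it has power at distance $N^{-1/2}$, and it has a valid fixed-$b$ version under serial dependence. For distinct matrices we also prove a dichotomy. Under two explicit linear-independence conditions, the class proportions and directional laws are estimable at rate $N^{-1/2}$. If either condition fails, the proportions have no locally uniform rate at all.

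## 1 Introduction

A record of sea states contains, for each hour, several Euclidean measurements and a wave direction. The relation between them may change with an unobserved regime. Write an observation as $x=(y,u)\in\mathbb R^d\times\mathbb S^{m-1}$, $m\ge2$. Let a hidden label $Z$ equal $j\in\{1,\dots,K\}$ with probability $\pi_j$, and suppose that, given $Z=j$,

$$u\sim H_j,\qquad y=B_ju+\varepsilon,\qquad \varepsilon\sim G_j,\qquad \varepsilon\text{ independent of }u. \tag{1}$$

Aboussalah [1], extending the model of Mardia and Sutton [2], takes $G_j$ Gaussian and $H_j$ von Mises–Fisher. That paper asks whether the classes really have von Mises–Fisher directions. It also asks whether the dependence between $y$ and $u$ is direct, through $B_j$, or passes only through the label.

For one class, the test in [1] uses only the directions. For a mixture it has three restrictions, all noted there:

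- It relies on Gaussian errors. With $t_5$ errors, a nominal 5% test rejected in 12.0–27.8% of samples.
- The statistic for one class is calibrated only if every other class is also von Mises–Fisher.
- Its correction for serial dependence is heuristic.

Discarding $y$ does not solve the problem. If the other classes are unrestricted, every positive continuous density on the sphere contains a von Mises–Fisher component.

We remove all three restrictions and answer both questions with $G_j$ and $H_j$ unspecified. At finitely many frequencies, the conditional characteristic function of $y$ given $u$ lies in a subspace that depends on $u$ and on finitely many parameters. We prove that this constraint determines those parameters, both globally and to first order. Coordinates in the subspace then serve as substitutes for the hidden class indicators.

### 1.1 Related work

The one-class test is due to Cox [3] and to Mardia, Holmes and Kent [4]. Its reading as the length of an m-projection residual is from [1].

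Model (1) is a cluster-weighted model [5], or equivalently a mixture of regressions whose weights depend arbitrarily on the covariate. Earlier inference restricts the weights or the errors. Hunter and Young [6] allow an unspecified common error law, and Ma et al. [7] give asymptotic theory for class-specific error densities. Both use constant weights. Huang and Yao [8] allow smoothly varying weights with Gaussian errors, and Butucea et al. [9] allow them with symmetric errors. Oh, Lachos and Seo [10] prove consistency for mixtures of experts with Gaussian scale-mixture errors and known $K$.

The closest work is by Kitamura and Laage [11]. Under conditions on the transforms of the errors, they identify switching regressions, including a two-class model with unrestricted weights. They also construct a nonparametric estimator with a polynomial rate. Aragam and Yang [12] show that identifiability need not give uniform consistency in such models. Our subject is inference. We know of no root-$N$ theory, and no classwise test, with both the weights and the errors unrestricted.

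When all $B_j$ vanish, (1) is a latent-class model with two conditionally independent measurements. Its classes are then not identified in general [13], and the usual remedy is a third measurement [14, 15].

Several tools are borrowed. Evaluating transforms at finitely many points goes back, for switching regressions, to Quandt and Ramsey [16]. Eliminating unknown coefficients by a projection is the device of Chamberlain [17] and Bonhomme [18]. Signed weights that undo misclassification appear in [19]. We integrate conditional moments in the manner of [20], and expand a norm minimizer as in [21]. Lemma 3 uses leading terms in the group algebra of an ordered group [22], in place of the ordering by tails in Teicher's method [23].

### 1.2 Contributions

Table 1 records what is new in each result.

1. **Order and regression matrices.** One penalized moment estimator finds the number of classes and the multiplicities of the matrices. It estimates the matrices at rate $N^{-1/2}$ and gives a test of direct dependence (Theorem 7).
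2. **A classwise test.** The von Mises–Fisher hypothesis for one class can be tested with no model for the errors or for the other classes (Theorem 8), also under serial dependence (Theorem 9).
3. **What else can be recovered.** We give a necessary and sufficient condition for root-$N$ estimation of the proportions together with the directional laws (Theorem 10). The first two results do not need this condition.

**Table 1.** Status of the results.

| Result | Status | Source; what is specific |
|---|---|---|
| Lemma 3 | specialization | leading-term argument [22]; specific: its use for measurable functions, and the count |
| Prop. 6 | new | zero set and rank of moment functions of the type in [17, 18] |
| Thm. 7 | new | the final expansion follows [21] |
| Thm. 8 | new | the one-class residual is from [1, 3, 4] |
| Thm. 9 | specialization | fixed-$b$ limit [24]; for $K=1$ see [1, Prop. S12] |
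| Thm. 10 | new | the lower bound uses the two-point method |

## 2 The model and its conditional moments

Let $\sigma$ be surface measure on the sphere. We write $Pf=\int f\,dP$, and $\mathbb P_N$ for the empirical law of $x_1,\dots,x_N$. A star denotes the conjugate transpose.

### 2.1 The model

**Definition 1 (Unrestricted cylindrical mixture).** A parameter is $\xi=(\pi_j,B_j,G_j,H_j)_{j\le K}$. The $\pi_j$ are positive and sum to one, $B_j\in\mathbb R^{d\times m}$, $G_j$ is any probability law on $\mathbb R^d$, and $H_j$ is any probability law with $H_j\ll\sigma$. The law of $x$ under (1) is $P_\xi$.

Intercepts are absorbed in $G_j$. Put $\mu=\sum_j\pi_jH_j$ and $\lambda_j=\pi_j\,dH_j/d\mu$, and let $\varphi_j$ be the characteristic function of $G_j$.

Let $A_1,\dots,A_J$ be the distinct matrices among the $B_j$. The $k$th *block* consists of the $r_k$ classes with $B_j=A_k$. A class is *simple* if it is alone in its block. We assume a known bound $\bar K\ge K$, and the following throughout.

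**Assumption 2 (Shared matrices).** Within each block:

- (B1) the laws $H_j$ are linearly independent;
- (B2) the functions $\varphi_j(s)$ and $s^{(p)}\varphi_j(s)$, $1\le p\le d$, are linearly independent, where $s^{(p)}$ is the $p$th coordinate of $s$.

Both conditions are automatic for a simple class, because $\varphi_j\ne0$ near the origin. **For distinct matrices, Assumption 2 is therefore empty.** Condition (B2) also holds for distinct Gaussian laws. The independent mixtures and Euclidean-first hierarchies of [1] are thus covered when their Gaussian laws are distinct and (B1) holds.

We write $\xi_N\to\xi$ if the classes and blocks are the same for all $N$, the proportions and matrices converge, and the laws $G_j$, $H_j$ converge weakly. Stating limits along such sequences makes them locally uniform.

### 2.2 Exceptional and admissible frequencies

Let $L^0(\mu)$ be the space of measurable complex functions on the sphere, modulo $\mu$-null sets.

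**Lemma 3 (Exceptional frequencies).** *Let $\mu\ll\sigma$ be a nonzero finite measure, and let $A_1,\dots,A_J$ be any distinct $d\times m$ matrices. Let $W_1,\dots,W_J$ be subspaces of $L^0(\mu)$ whose dimensions sum to at most $q<\infty$. There is a union of at most $\binom q2$ affine hyperplanes of $\mathbb R^d$ such that, for $s$ outside it and $w_k\in W_k$,*

$$\sum_k e^{\mathrm i s^\top A_ku}\,w_k(u)=0\quad\mu\text{-a.e.}\qquad\Longrightarrow\qquad w_1=\dots=w_J=0 .$$

The functions need only be measurable, and the count depends only on $q$. We can therefore apply the lemma to functions that come from an unknown competing fit. Put

$$\nu=d\binom{(d+2)\bar K}{2}.$$

For frequencies $s_1,\dots,s_n\in\mathbb R^d$, let $\boldsymbol\varphi_j=(\varphi_j(s_a))_{a\le n}$ and $S_p=\operatorname{diag}(s_1^{(p)},\dots,s_n^{(p)})$.

**Definition 4 (Admissible frequencies).** The frequencies are *admissible* for $\xi$ if $n>\nu$ and:

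- (F1) any $d+1$ of them are affinely independent;
- (F2) within each block, the vectors $\boldsymbol\varphi_j,S_1\boldsymbol\varphi_j,\dots,S_d\boldsymbol\varphi_j$ remain linearly independent after any $\nu$ coordinates are deleted;
- (F3) for each $a$, the $K$ functions $\lambda_j(u)e^{\mathrm is_a^\top B_ju}$ are linearly independent in $L^0(\mu)$.

**Lemma 5 (Random frequencies are admissible).** *Draw $s_1,s_2,\dots$ independently from a positive density on $\mathbb R^d$. Almost surely, $s_1,\dots,s_n$ are admissible for all large $n$. Any $n\ge\nu+(d+1)\bar K$ suffices if each block either has real-analytic $\varphi_j$ or is a single class with $\varphi_j\neq0$ almost everywhere.*

The explicit value covers all laws with an exponential moment. For simple classes it also covers Student and stable laws. From now on the frequencies are fixed and admissible.

### 2.3 Moment functions

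Let $\mathcal V\subset\mathbb C^n$ be a nonzero subspace, and let $v_I$ be the restriction of $v$ to the coordinates in $I$. Define

$$\operatorname{sp}(\mathcal V)=\sup\{\|v\|/\|v_I\|:\ 0\ne v\in\mathcal V,\ |I|=n-\nu\}.$$

This is finite exactly when deleting any $\nu$ coordinates is injective on $\mathcal V$.

Let $\Theta$ be the set of nonempty finite lists $\theta=(A_k,\mathcal V_k)_k$ with distinct matrices, $\operatorname{sp}(\mathcal V_k)<\infty$ and $\sum_k\dim\mathcal V_k\le\bar K$. It is a finite disjoint union of open subsets of products of matrix spaces and Grassmannians. The true value $\theta(\xi)$ has the true $A_k$ and $\mathcal V_k=\operatorname{span}\{\boldsymbol\varphi_j:B_j=A_k\}$. By (F2), it lies in $\Theta$ and $\dim\mathcal V_k=r_k$.

Let $\Gamma_k$ have orthonormal columns spanning $\mathcal V_k$. Put $\mathbf e(y)=(e^{\mathrm is_a^\top y})_{a\le n}$ and

$$V_\theta(u)=\big[\operatorname{diag}\{\mathbf e(A_1u)\}\Gamma_1\ \ \ \operatorname{diag}\{\mathbf e(A_2u)\}\Gamma_2\ \ \cdots\big].$$

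With $V=V_\theta(u)$ and $\operatorname{adj}$ the adjugate, define

$$D_\theta=\det(V^*V),\qquad M_\theta=D_\theta I_n-V\operatorname{adj}(V^*V)V^*,\qquad \omega_\theta(x)=\operatorname{adj}(V^*V)V^*\mathbf e(y).$$

Neither $D_\theta$ nor $M_\theta$ depends on the choice of orthonormal bases, and $M_\theta V_\theta=0$ identically. Where $D_\theta>0$, the matrix $M_\theta/D_\theta$ projects onto the orthogonal complement of the range of $V_\theta$.

At $\theta=\theta(\xi)$, the vector $\mathbb E[\mathbf e(y)\mid u,Z=j]=\operatorname{diag}\{\mathbf e(B_ju)\}\boldsymbol\varphi_j$ is a constant combination of the columns of $V_\theta(u)$ in the block of $j$. Hence

$$\mathbb E[M_\theta(u)\mathbf e(y)\mid u]=0. \tag{2}$$

If class $j$ is simple, the corresponding coordinate of $\omega_\theta$ satisfies

$$\mathbb E[\omega_{\theta,j}(x)\mid u,Z]=c_j\,D_\theta(u)\,\mathbf 1\{Z=j\}, \tag{3}$$

where $c_j\neq0$ is defined by $\boldsymbol\varphi_j=c_j\gamma_j$ and $\gamma_j$ is the unit basis vector of its block. Equation (2) will give the estimator, and (3) the test.

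To remove the conditioning, let $\Phi(u)=(u^\beta/\sqrt{\beta!})_{\beta}$, indexed by all multi-indices, so that $\langle\Phi(u),\Phi(u')\rangle=e^{u^\top u'}$. Set

$$g_\theta(x)=M_\theta(u)\mathbf e(y)\otimes\Phi(u),$$

viewed in a real Hilbert space. Polynomials are dense in the continuous functions on the sphere, so $P_\xi g_\theta=0$ is equivalent to (2).

**Proposition 6 (Zero set and rank).**

1. *For every $\theta\in\Theta$, $D_\theta>0$ $\sigma$-almost everywhere.*
2. *If $P_\xi g_{\theta'}=0$, then for every pair $(A_k,\mathcal V_k)$ of $\theta(\xi)$, the list $\theta'$ contains a pair $(A_k,\mathcal V_k')$ with $\mathcal V_k'\supset\mathcal V_k$.*
3. *The derivative $\mathcal G=P_\xi\,\partial_\theta g_\theta$ at $\theta(\xi)$ is injective.*

Appendix A proves the results of this section and the next.

## 3 Estimation of the order and of the regression matrices

Define the penalty

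$$\Lambda(\theta)=\sum_k\big\{\|A_k\|+\dim\mathcal V_k+\operatorname{sp}(\mathcal V_k)\big\}+\sum_{k<l}\|A_k-A_l\|^{-1}.$$

It is locally Lipschitz and has compact sublevel sets. It increases strictly when a pair is added or a subspace is enlarged. Let $\hat\theta$ be a measurable minimizer over $\Theta$ of

$$\|\mathbb P_Ng_\theta\|+N^{-1/4}\Lambda(\theta). \tag{4}$$

The first term is the square root of a double sum over the sample with kernel $e^{u^\top u'}$. Because this term is not squared, the penalty selects the order without causing first-order bias. Put $\hat K=\sum_k\dim\hat{\mathcal V}_k$, and let $\mathcal G^+$ be the least-squares left inverse of $\mathcal G$.

**Theorem 7 (Order and root-$N$ estimation).** *Let $\xi_N\to\xi$, let $x_1,\dots,x_N$ be independent with law $P_{\xi_N}$, and put $\theta_N=\theta(\xi_N)$.*

1. *With probability tending to one, $\hat\theta$ has $J$ blocks, with dimensions $r_1,\dots,r_J$ after relabelling. In particular, $\hat K=K$.*
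2. *In any chart around $\theta(\xi)$,*
$$\sqrt N(\hat\theta-\theta_N)=-\sqrt N\,\mathcal G^+\mathbb P_Ng_{\theta_N}+o_p(1)\ \Rightarrow\ \mathcal N\big(0,\operatorname{cov}_\xi(\mathcal G^+g_{\theta(\xi)})\big).$$
*Substituting $(\hat\theta,\mathbb P_N)$ for $(\theta(\xi),P_\xi)$ estimates this covariance consistently.*
3. *If the error laws of block $k$ have positive densities, the limiting covariance of $\hat A_k$ is nonsingular. The Wald statistic for $A_k=0$ then has null limit $\chi^2_{dm}$.*

Part 3 addresses direct dependence. With $J=1$, its null hypothesis says that $y$ and $u$ are independent given the latent class. The classes may be unidentified in that case, and the test is still valid.

The proof uses the sphere only through compactness and through the fact that nonzero trigonometric sums and nonconstant affine functions vanish only on null sets. Theorem 7 therefore also holds for any bounded covariate in $\mathbb R^m$ with a Lebesgue density.

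## 4 The classwise residual: a test of the von Mises–Fisher law

We test the directional law of a simple class. Some such restriction is needed, for the reason given in [13]. Suppose that classes 1 and 2 share a matrix and that $H_1\ne H_2$ have positive continuous densities. Then, for small $\epsilon>0$,

$$\pi_1G_1\otimes H_1+\pi_2G_2\otimes H_2=G_1\otimes(\pi_1H_1-\epsilon H_2)+(\pi_2G_2+\epsilon G_1)\otimes H_2 ,$$

so the observations do not determine $H_1$.

### 4.1 Independent observations

Let $\tau(u)=(u,\ uu^\top-I_m/m)$. Its second part lies in the space of traceless symmetric matrices, which we identify with $\mathbb R^{q_m}$, $q_m=m(m+1)/2-1$. For $\Omega$ in this space, the Fisher–Bingham law $\mathrm{FB}(\vartheta,\Omega)$ has density proportional to $\exp(\vartheta^\top u+u^\top\Omega u)$. The case $\Omega=0$ is the von Mises–Fisher law.

For a simple class $j$ and a law $P$ on the cylinder, put

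$$\bar\tau(\theta,P)=(\bar\tau_1,\bar\tau_2)=\operatorname{Re}\frac{P(\omega_{\theta,j}\,\tau)}{P\,\omega_{\theta,j}} .$$

By (3), $\bar\tau(\theta(\xi),P_\xi)$ is the mean of $\tau$ under the law proportional to $D_{\theta(\xi)}H_j$.

We do not divide by $D_\theta$, because it can vanish, for example where two regressions with the same error law cross. Instead we put it in the base measure. Let $\eta=(\eta_1,\eta_2)(\theta,\vartheta,\Omega)$ be the mean of $\tau$ under the law proportional to

$$D_\theta(u)\exp(\vartheta^\top u+u^\top\Omega u)\,\sigma(du). \tag{5}$$

By Proposition 6(1), this is a regular minimal exponential family for each $\theta$. The map $\vartheta\mapsto\eta_1(\theta,\vartheta,0)$ is a diffeomorphism onto the open unit ball [25]. The m-projection residual in this family is

$$\Delta_j(\theta,P)=\bar\tau_2-\eta_2(\theta,\bar\vartheta,0),\qquad\text{where }\ \eta_1(\theta,\bar\vartheta,0)=\bar\tau_1 .$$

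Its influence function, evaluated at $(\theta,P)=(\theta(\xi),P_\xi)$, is

$$\psi(x)=\frac{d}{d\epsilon}\Delta_j\big(\theta,(1-\epsilon)P+\epsilon\delta_x\big)\Big|_{\epsilon=0}-\partial_\theta\Delta_j(\theta,P)\,\mathcal G^+g_\theta(x).$$

These definitions do not depend on the chart or on the bases. Let $\hat\Delta_j$ and $\hat\psi$ be the same expressions at $(\hat\theta,\mathbb P_N)$, and let $\hat\Sigma_j$ be the sample covariance of the $\hat\psi(x_i)$. The statistic is

$$T_{N,j}=N\,\hat\Delta_j^\top\hat\Sigma_j^{-1}\hat\Delta_j,$$

set to zero if it is undefined.

**Theorem 8 (Classwise test).** *In the setting of Theorem 7, let class $j$ be simple, with directional law $H_j^{(N)}$ under $\xi_N$.*

1. *The matrix $\Sigma_j=\operatorname{cov}_\xi(\psi)$ is positive definite, $\hat\Sigma_j\to\Sigma_j$ in probability, and*
$$\sqrt N\{\hat\Delta_j-\Delta_j(\theta_N,P_{\xi_N})\}\Rightarrow\mathcal N(0,\Sigma_j).$$
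2. *If every $H_j^{(N)}$ is von Mises–Fisher, then $T_{N,j}\Rightarrow\chi^2_{q_m}$.*
3. *If $H_j^{(N)}=\mathrm{FB}(\vartheta,N^{-1/2}\Upsilon)$, the limit is noncentral $\chi^2_{q_m}$ with parameter $(\mathcal I\Upsilon)^\top\Sigma_j^{-1}\mathcal I\Upsilon$. Here $\mathcal I$ is the efficient information for $\Omega$ in (5) at $(\theta(\xi),\vartheta,0)$, and it is positive definite.*
4. *If $H_j=\mathrm{FB}(\vartheta,\Omega)$ with $\Omega\ne0$, then $T_{N,j}\to\infty$ in probability.*

The null hypothesis concerns class $j$ alone. The other classes may have any directional densities, including that of class $j$. Theorem 17 of [1] assumes the correct order, a root-$N$ consistent fit and a nonsingular information matrix. Here the counterparts of all three are conclusions.

### 4.2 Serial dependence

Let $b_N$ be integers with $b_N/N\to b\in(0,1]$, and put $\tilde\psi_i=\hat\psi(x_i)-\mathbb P_N\hat\psi$. Define $T^{\rm fb}_{N,j}$ by replacing $\hat\Sigma_j$ with

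$$\hat\Sigma_j^{\rm fb}=\frac1N\sum_{i,l}\Big(1-\frac{|i-l|}{b_N}\Big)_+\tilde\psi_i\tilde\psi_l^\top .$$

**Theorem 9 (Fixed-$b$ calibration for mixtures).** *Let $(x_i)$ be strictly stationary with marginal law $P_\xi$ and summable strong mixing coefficients. Then Theorem 7(1) holds, and $\hat\theta-\theta(\xi)=O_p(N^{-1/2})$.*

*Suppose also that class $j$ is simple, $H_j$ is von Mises–Fisher, and the long-run covariance of $\psi(x_i)$ is nonsingular. Then*

$$T^{\rm fb}_{N,j}\ \Rightarrow\ W(1)^\top\Big[\frac1b\int_{\mathbb R}\{W^\circ(r+b)-W^\circ(r)\}^{\otimes2}\,dr\Big]^{-1}W(1).$$

*Here $v^{\otimes2}=vv^\top$, $W$ is a standard $q_m$-dimensional Brownian motion, and $W^\circ(r)=W(r)-rW(1)$ on $[0,1]$, extended by zero.*

This is the pivotal law of Kiefer and Vogelsang [24]. Appendix B proves the results of this section and the next.

## 5 Class proportions and directional laws: a dichotomy

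The test uses $H_j$ only after multiplication by $D_\theta$ and normalization. We now ask when the measures $\pi_jH_j$ themselves can be recovered. Consider two conditions:

- (R1) for every $u\in\mathbb S^{m-1}$, the $K$ laws $G_j(\,\cdot-B_ju)$ are linearly independent;
- (R2) the $K$ laws $H_j$ are linearly independent.

**Theorem 10 (Root-$N$ or no rate).** *Let the matrices $B_j$ be distinct and the observations independent.*

1. *Suppose that (R1) and (R2) hold. Take $s_1=0$ and draw the other frequencies as in Lemma 5. Almost surely, for all large $n$, they are admissible and $D_{\theta(\xi)}>0$ on the whole sphere. For such frequencies put*
$$\hat r_{ij}=\operatorname{Re}\{\hat\gamma_{j1}\,\omega_{\hat\theta,j}(x_i)\}/D_{\hat\theta}(u_i),$$
*where $\hat\gamma_{j1}$ is the first coordinate of the basis vector of $\hat{\mathcal V}_j$. Along every sequence $\xi_N\to\xi$, and for every bounded measurable $f$,*
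$$\frac1N\sum_i\hat r_{ij}f(u_i)-\pi_j^{(N)}\int f\,dH_j^{(N)}=O_p(N^{-1/2}).$$
*If $\xi_N=\xi$, then $\sqrt N$ times this difference is asymptotically normal.*
2. *Suppose that (R1) or (R2) fails. For every sequence of estimators $\hat\pi$ and every $\delta_N\downarrow0$, there is a sequence $\xi_N\to\xi$, with the same matrices, such that*
$$\Pr\nolimits_{\xi_N}\big(\|\hat\pi-\pi^{(N)}\|\ge\delta_N\big)\ge\tfrac13\qquad\text{for all large }N.$$

For the Gaussian and von Mises–Fisher classes of [1], (R2) says that the directional laws are distinct. Condition (R1) says that two classes with the same covariance have conditional means that never meet. Both conditions are generic in that model.

## 6 Discussion

Direct dependence does more than improve the fit of a cylindrical mixture. A class with its own regression matrix can be studied almost as if its label were observed, with no parametric model for either part of the observation. The regression matrices and the classwise residual are estimable at rate $N^{-1/2}$ even when the class proportions have no locally uniform rate.

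**Limitations.** Within a class, the regression must be linear and the error independent of the direction. A bound $\bar K$ is required. Outside the explicit cases of Lemma 5, the number of frequencies needed depends on the unknown error laws. The limits are not claimed to be uniform as two matrices merge, and Assumption 2 is not claimed to be necessary. The results concern a global minimizer of the nonconvex criterion (4). We make no claim of efficiency and report no finite-sample study.

**Outlook.** It remains to determine whether optimally weighted moments attain the semiparametric efficiency bound as $n$ grows. A second question is whether root-$N$ inference survives when the scale of the errors depends on the direction.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 3.** *Trigonometric sums.* For $a\in\mathbb R^m$ let $\chi_a(u)=e^{\mathrm ia^\top u}$. Consider a nonempty finite sum $\sum_lc_l\chi_{a_l}$ with distinct $a_l$ and nonzero $c_l$. We adapt the great-circle argument of [1, Theorem 12].

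Choose orthonormal $v,v'$ such that the numbers $a_l^\top v'$ are distinct. On the circle $u=v\cos t+v'\sin t$, the sum extends to an entire function of $t$. At $t=-\mathrm ir$, its $l$th term has modulus $|c_l|\exp(a_l^\top v'\sinh r)$, so one term dominates as $r\to\infty$. Thus the sum is not identically zero on the sphere. Being real-analytic on a connected manifold, it is nonzero $\sigma$-almost everywhere, and hence invertible in $L^0(\mu)$.

The $\chi_a$ therefore form a basis of a subring $R\subset L^0(\mu)$ whose nonzero elements are invertible in $L^0(\mu)$. The quotients of elements of $R$ form a field $F$, and $L^0(\mu)$ is a vector space over $F$.

*A degree.* The $F$-span of the $W_k$ has a finite $F$-basis $b_1,\dots,b_r$. Dividing the basis by a common denominator, we may assume that every element of every $W_k$ has coordinates in $R$. The functions $\chi_ab_l$ are then linearly independent over $\mathbb C$, and their complex span contains all the $W_k$.

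For nonzero $w$ in this span, let $\deg w$ be the lexicographically largest $a$ such that some $\chi_ab_l$ occurs in $w$. Then

$$\deg(\chi_aw)=a+\deg w,$$

and nonzero elements with distinct degrees are linearly independent. In particular, $\deg$ takes at most $\dim W_k$ values on $W_k\setminus\{0\}$.

*Counting.* If $\sum_k\chi_{A_k^\top s}w_k=0$ and some $w_k\ne0$, two nonzero terms must have the same degree. So, for some $k\ne l$,

$$(A_k-A_l)^\top s=\deg w_l-\deg w_k .$$

There are at most $\sum_{k<l}\dim W_k\dim W_l\le\binom q2$ such equations. Since $A_k\ne A_l$, the solutions of each lie in an affine hyperplane. ∎

**Proof of Lemma 5.** Condition (F1) holds almost surely. So does (F3), by (B1) and Lemma 3 with $W_k=\operatorname{span}\{\lambda_j:B_j=A_k\}$.

For (F2), fix a block and put $q=(d+1)r_k$. Evaluate the $q$ functions in (B2) at $q$ points. The resulting determinant is continuous in the points and not identically zero. Almost surely, infinitely many disjoint $q$-tuples of frequencies give a nonzero determinant. Once $\nu+1$ such tuples are present, deleting $\nu$ coordinates leaves one intact.

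In the two explicit cases the determinant is nonzero almost everywhere. It is either analytic, or equal to $\prod_a\varphi_j(s_a)$ times the determinant with rows $(1,s_a^\top)$. Hence $n\ge\nu+q$ suffices. ∎

**Proof of Proposition 6.** By (F1), a hyperplane contains at most $d$ frequencies. Whenever Lemma 3 is applied with $q\le(d+2)\bar K$, its conclusion therefore holds at $s_a$ for all $a$ in some set $I$ of size $n-\nu$.

*(1)* Suppose that $D_\theta=0$ on a set of positive measure. Projecting a suitable coordinate vector onto $\ker V_\theta(u)$ gives a measurable $c(u)=(c_k(u))_k$, not almost everywhere zero, with $V_\theta c=0$. Row $a$ of this equation is

$$\sum_ke^{\mathrm is_a^\top A_ku}(\Gamma_kc_k)_a=0 .$$

Apply Lemma 3 with the measure $\sigma$ and with $W_k$ spanned by the coordinates of $c_k$. It gives $(\Gamma_kc_k)_I=0$. Since $\operatorname{sp}(\mathcal V_k)<\infty$, every $c_k$ vanishes, a contradiction.

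For the rest of the proof, unprimed quantities refer to $\theta(\xi)$. We have $\mathbb E[\mathbf e(y)\mid u]=V(u)\ell(u)$, where $\ell=(\ell_k)_k$ is defined by

$$\Gamma_k\ell_k=\sum_{j:\,B_j=A_k}\lambda_j\boldsymbol\varphi_j .$$

Each $\ell_k$ is an invertible linear image of the vector of the $\lambda_j$ in its block. Thus (F3) gives, for constant matrices $Y_k$ with $n$ rows,

$$\sum_k\operatorname{diag}\{\mathbf e(A_ku)\}\,Y_k\,\ell_k(u)=0\ \ \mu\text{-a.e.}\qquad\Longrightarrow\qquad Y_k=0\ \text{ for all }k. \tag{A1}$$

*(2)* The hypothesis gives $M_{\theta'}V\ell=0$ almost everywhere. By (1), $V\ell=V'c$ for a measurable $c$.

Index the blocks of both lists by their matrices. For each matrix $A$, let $W_A$ be spanned by the coordinates of $\ell_A$ and $c_A$. The dimensions sum to at most $2\bar K$, so Lemma 3 gives

$$(\Gamma_A\ell_A)_I=(\Gamma'_Ac_A)_I\qquad\text{for every }A,$$

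where a side is zero if $A$ is absent from the corresponding list. The restrictions of $\Gamma_A$ and $\Gamma'_A$ to the rows $I$ are injective. This has three consequences:

- every $A_k$ occurs in $\theta'$, because $\ell_k\ne0$;
- $c_k=X_k\ell_k$ for a constant matrix $X_k$;
- $c_A=0$ for every other matrix $A$ of $\theta'$.

Substituting in $V\ell=V'c$ and using (A1) gives $\Gamma_k=\Gamma_k'X_k$. Hence $\mathcal V_k\subset\mathcal V_k'$.

*(3)* Let $(\dot A_k,\dot\Gamma_k)_k$ represent a tangent vector in the kernel of $\mathcal G$, so that $\dot MV\ell=0$ almost everywhere. Differentiating $MV=0$ gives $M\dot V\ell=0$. By (1), $\dot V\ell=Vc$ for a measurable $c$. Written out, this is

$$\sum_k\operatorname{diag}\{\mathbf e(A_ku)\}\Big\{\dot\Gamma_k\ell_k+\mathrm i\sum_{p=1}^dS_p\Gamma_k\,(\dot A_ku)_p\,\ell_k-\Gamma_kc_k\Big\}=0. \tag{A2}$$

Let $W_k$ be spanned by the coordinates of $\ell_k$, $c_k$ and the $(\dot A_ku)_p\ell_k$. Its dimension is at most $(d+2)r_k$. By Lemma 3, each expression in large braces vanishes on the rows $I$.

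By (F2), the matrix $[\Gamma_k\ \ S_1\Gamma_k\ \cdots\ S_d\Gamma_k]$ restricted to those rows has a left inverse. Hence there are constant matrices $X_{kp}$ such that

$$c_k=X_{k0}\ell_k,\qquad (\dot A_ku)_p\,\ell_k(u)=X_{kp}\,\ell_k(u)\quad(1\le p\le d).$$

The set $\{\ell_k\ne0\}$ has positive $\mu$-measure. So on a set of positive $\sigma$-measure, the linear form $(\dot A_ku)_p$ takes values among the finitely many eigenvalues of $X_{kp}$. Level sets of a nonzero linear form are $\sigma$-null, so $\dot A_k=0$.

Now (A2) and (A1) give $\dot\Gamma_k=\Gamma_kX_{k0}$. This represents the zero tangent vector to the Grassmannian. ∎

**Proof of Theorem 7.** Write $\theta_0=\theta(\xi)$, $P=P_\xi$ and $P^{(N)}=P_{\xi_N}$. Then $P^{(N)}\to P$ weakly. For large $N$ we have $\theta_N\in\Theta$ and $P^{(N)}g_{\theta_N}=0$, and $\theta_N\to\theta_0$. Locally we use a chart and a smooth choice of the bases $\Gamma_k$.

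*Uniform convergence.* The entries of $M_\theta$ are polynomials in those of $V_\theta$ and their conjugates. On compact sets of parameters, $g_\theta(x)$ and its derivatives in $\theta$ are therefore bounded, and continuous in $x$. For any one of these functions $f$, independence gives

$$\mathbb E\Big\|\sum_{i\le t}\{f(x_i)-P^{(N)}f\}\Big\|^2\le Ct. \tag{A3}$$

Also $P^{(N)}f\to Pf$, by Skorokhod's representation and dominated convergence. The bounds on the derivatives give equicontinuity in $\theta$. Hence $\mathbb P_Ng_\theta\to Pg_\theta$ and $\mathbb P_N\partial g_\theta\to P\partial g_\theta$ in probability, uniformly on compact sets. Moreover, $U_N:=\mathbb P_Ng_{\theta_N}=O_p(N^{-1/2})$.

*Consistency.* By the definition of $\hat\theta$,

$$\|\mathbb P_Ng_{\hat\theta}\|+N^{-1/4}\Lambda(\hat\theta)\le\|U_N\|+N^{-1/4}\Lambda(\theta_N). \tag{A4}$$

Thus $\Lambda(\hat\theta)\le\Lambda(\theta_0)+o_p(1)$, and $\hat\theta$ lies in a fixed compact set with probability tending to one. Uniform convergence and (A4) then give $Pg_{\hat\theta}=o_p(1)$.

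By Proposition 6(2) and the strict monotonicity of $\Lambda$, the only zeros of $Pg_\theta$ with $\Lambda(\theta)\le\Lambda(\theta_0)$ are the relabellings of $\theta_0$. By compactness, $\hat\theta\to\theta_0$ in probability after relabelling. This proves part 1.

*Expansion.* For any random $h=o_p(1)$,

$$\mathbb P_Ng_{\theta_N+h}=U_N+\mathcal Gh+o_p(\|h\|).$$

Take $h=\hat\theta-\theta_N$. Since $\Lambda$ is locally Lipschitz, (A4) gives $\|U_N+\mathcal Gh\|\le\|U_N\|+o_p(\|h\|)$. By Proposition 6(3), $h=O_p(N^{-1/2})$.

Now compare the values of (4) at $\hat\theta$ and at $\theta_N+h^*$, where $h^*=-\mathcal G^+U_N$. The penalty terms differ by $O_p(N^{-3/4})$, so

$$\|U_N+\mathcal Gh\|\le\|U_N+\mathcal Gh^*\|+o_p(N^{-1/2}).$$

The vector $U_N+\mathcal Gh^*$ is orthogonal to the range of $\mathcal G$. Squaring therefore gives $\|\mathcal G(h-h^*)\|^2=o_p(N^{-1})$, which is the stated expansion. The summands $\mathcal G^+g_{\theta_N}(x_i)$ are bounded and centred, and their covariances converge. The Lindeberg theorem gives the normal limit. The covariance estimator is consistent by uniform convergence, since $\mathcal G\mapsto\mathcal G^+$ is continuous at injective maps.

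*Nonsingularity.* Suppose that, for some matrix $\dot A$, the inner product of $\dot A$ with the $A_k$-component of $\mathcal G^+g_{\theta_0}$ vanishes $P$-almost surely. Replace $A_k$ by $A_k+\epsilon\dot A$. Denote the resulting law and parameter by $P_\epsilon$ and $\theta_\epsilon$, and the derivative of $\theta_\epsilon$ at zero by $\dot\theta$.

Positivity of the densities gives $P_\epsilon\ll P$, so the inner product also vanishes $P_\epsilon$-almost surely. From $P_\epsilon g_{\theta_\epsilon}=0$ we get

$$P_\epsilon\,\mathcal G^+g_{\theta_0}=-\epsilon\dot\theta+o(\epsilon).$$

Hence $\|\dot A\|^2=0$. The limit of the Wald statistic follows from part 2. ∎

## Appendix B. Proofs for Sections 4 and 5

We keep the notation of the last proof. Put $t_\theta(x)=\omega_{\theta,j}(x)\,(1,\tau(u))$ and $z_\theta=(t_\theta,g_\theta)$. Near $\theta_0$, the boundedness and convergence statements for $g_\theta$ hold for $z_\theta$ as well.

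**Proof of Theorem 8.** *Expansion.* By (3) and Proposition 6(1),

$$P\omega_{\theta_0,j}=\pi_jc_j\int D_{\theta_0}\,dH_j\ne0 .$$

The law $H_j^D\propto D_{\theta_0}H_j$ is absolutely continuous, so its mean lies in the open unit ball. By the implicit function theorem, $\Delta_j(\theta,P')=\Psi(\theta,P't_\theta)$ for a function $\Psi$ that is smooth near $(\theta_0,Pt_{\theta_0})$. Define the bounded linear map

$$L(t,g)=\partial_2\Psi\,t-(\partial_1\Psi+\partial_2\Psi\,P\partial_\theta t_{\theta_0})\,\mathcal G^+g .$$

Then $\psi=L(z_{\theta_0}-Pz_{\theta_0})$. Taylor's formula and Theorem 7(2) give

$$\hat\Delta_j-\Delta_j(\theta_N,P^{(N)})=L(\mathbb P_N-P^{(N)})z_{\theta_N}+o_p(N^{-1/2}). \tag{B1}$$

The Lindeberg theorem gives the normal limit. Up to an additive constant, $\hat\psi=\hat Lz_{\hat\theta}$, where $\hat L\to L$ in probability in operator norm. Hence $\hat\Sigma_j\to\Sigma_j$.

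*Positive definiteness.* Replace $H_j$ by the law proportional to $e^{\langle\zeta,\tau\rangle}H_j$, and call the resulting mixture $P_\zeta$. This leaves $\theta_0$ unchanged, so $P_\zeta g_{\theta_0}=0$ and

$$P_\zeta\psi=\partial_2\Psi\,(P_\zeta t_{\theta_0}-Pt_{\theta_0}).$$

Thus $P_\zeta\psi$ and $\Delta_j(\theta_0,P_\zeta)$ have the same derivative at $\zeta=0$.

The derivative of $\bar\tau(\theta_0,P_\zeta)$ there is the covariance of $\tau$ under $H_j^D$. It is invertible, because every nonzero combination of the coordinates of $\tau$ is a nonconstant analytic function on the sphere, with null level sets. Since $\Delta_j$ is $\bar\tau_2$ minus a smooth function of $\bar\tau_1$, the derivative of $P_\zeta\psi$ is onto $\mathbb R^{q_m}$.

If $a^\top\Sigma_ja=0$, then $a^\top\psi=0$ $P$-almost surely. As $P_\zeta\ll P$, we get $a^\top P_\zeta\psi=0$ for all $\zeta$, and therefore $a=0$. This proves part 1.

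*Parts 2–4.* If $H_j=\mathrm{FB}(\vartheta,\Omega)$, then $H_j^D$ is the law (5). The population residual is then a smooth function $\delta(\theta,\vartheta,\Omega)$, and it vanishes when $\Omega=0$. This gives part 2.

Let $C$ be the covariance of $\tau$ under (5) at $(\theta_0,\vartheta,0)$. At that point,

$$\partial_\Omega\delta=C_{22}-C_{21}C_{11}^{-1}C_{12}=\mathcal I\succ0 .$$

So $\sqrt N\,\delta(\theta_N,\vartheta,N^{-1/2}\Upsilon)\to\mathcal I\Upsilon$, which gives part 3.

Finally, $\delta=0$ means that $(\vartheta,\Omega)$ and $(\bar\vartheta,0)$ give the same mean of $\tau$. Minimality then forces $\Omega=0$. This gives part 4. ∎

**Proof of Theorem 9.** We use two facts about a strictly stationary sequence with summable strong mixing coefficients $\alpha(t)$:

- for bounded real $f$, $|\operatorname{cov}(f(x_1),f(x_{1+t}))|\le4\alpha(t)\|f\|_\infty^2$ [26];
- the centred partial sums of bounded real $f(x_i)$, divided by $\sqrt N$, converge weakly to a Brownian motion with the long-run variance [27].

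The second fact extends to vectors. Tightness is coordinatewise, increments are asymptotically normal by the Cramér–Wold device, and disjoint increments are asymptotically independent by mixing.

The squared supremum norms of the coordinates of $z_\theta$, and of each of its derivatives, are summable, because $\sum_\beta1/\beta!=e^m$. The first fact therefore gives (A3). Consistency, the rate and (B1) used independence only through (A3), so they remain valid.

For a function $f$ of $x$, put

$$S_t(f)=\sum_{i\le t}\{f(x_i)-\mathbb P_Nf\}\quad(1\le t\le N),\qquad [f]_N^2=N^{-2}\sum_t\|S_t(f)\|^2,$$

with $S_t=0$ for other integers $t$. This seminorm vanishes on constants and satisfies $[f]_N\le2\sqrt N\sup\|f\|$. By (A3), it is $O_p(1)$ for $z_{\theta_0}$ and for its first derivatives. Taylor's formula gives

$$[z_{\hat\theta}-z_{\theta_0}]_N\le O_p(1)\|\hat\theta-\theta_0\|+C\sqrt N\|\hat\theta-\theta_0\|^2=o_p(1).$$

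Hence $[\hat\psi-\psi]_N=o_p(1)$, while $[\psi]_N=O_p(1)$.

Counting the windows of length $b_N$ that contain two given indices shows that

$$\hat\Sigma_j^{\rm fb}=\frac1{Nb_N}\sum_{t\in\mathbb Z}\{S_{t+b_N}(\hat\psi)-S_t(\hat\psi)\}^{\otimes2}.$$

By the Cauchy–Schwarz inequality, replacing $\hat\psi$ by $\psi$ changes this by $o_p(1)$. Under the null hypothesis, (B1) reads $\sqrt N\hat\Delta_j=\sqrt N\,\mathbb P_N\psi+o_p(1)$. The functional limit for the partial sums of $\psi$ now gives the result, with the long-run covariance cancelling.

The limiting matrix is almost surely invertible. Indeed, a null vector $a$ would make $a^\top W^\circ$ periodic on $\mathbb R$ and hence identically zero, whereas the coordinates of $W^\circ$ are almost surely linearly independent. ∎

**Proof of Theorem 10.** *(1)* At $s_1=0$, condition (F3) is (R2). The rest of the proof of Lemma 5 is unchanged.

The frequencies are almost surely dense. By (R1) and the uniqueness of Fourier transforms, for each $u$ the matrix $(\varphi_j(s_a)e^{\mathrm is_a^\top B_ju})_{a\le n,\,j\le K}$ has rank $K$ for large $n$. The sets of $u$ where it has rank $K$ are open and increase with $n$. By compactness, one of them is the whole sphere.

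Near $\theta_0$, the function $r_\theta=\operatorname{Re}(\gamma_{j1}\omega_{\theta,j})/D_\theta$ is thus smooth in $\theta$, with bounded derivatives. Since $c_j\gamma_{j1}=\varphi_j(0)=1$, equation (3) gives

$$P^{(N)}(r_{\theta_N}f)=\pi_j^{(N)}\int f\,dH_j^{(N)} .$$

The difference in the theorem therefore equals

$$(\mathbb P_N-P^{(N)})(r_{\theta_N}f)+\mathbb P_N(f\,\partial_\theta r_{\theta_N})(\hat\theta-\theta_N)+O_p(N^{-1}).$$

Both claims follow from Theorem 7(2).

*(2)* In either case there is a real relation with coefficient vector $c\neq0$. Comparing total masses gives $\sum_jc_j=0$. Scale $c$ so that $|c_j|\le\pi_j$. For $0<\epsilon<1$ and $t>1$ we construct two parameters with proportions $\pi^\pm=\pi\pm\epsilon c$. Call their laws $P^\pm$.

*If (R2) fails,* then $\sum_jc_jH_j=0$. Keep the $H_j$ and set

$$\pi_j^\pm G_j^\pm=(1-\epsilon)\pi_jG_j+\epsilon(\pi_j\pm c_j)\,\mathcal N(0,t^2I_d).$$

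The relation gives

$$P^+-P^-=2\epsilon\sum_jc_j\,H_j(du)\,\{\mathcal N(B_ju,t^2I_d)-\mathcal N(0,t^2I_d)\}(dy).$$

*If (R1) fails at $u_0$,* put $\tilde G_j=G_j*\mathcal N(0,\epsilon I_d)$, so that $\sum_jc_j\tilde G_j(\,\cdot-B_ju_0)=0$. Use the error laws $\tilde G_j$ in both parameters. Let $Q_t$ be the uniform law on the cap of radius $1/t$ about $u_0$, and set

$$\pi_j^\pm H_j^\pm=(1-\epsilon)\pi_jH_j+\epsilon(\pi_j\pm c_j)\,Q_t .$$

The relation gives

$$P^+-P^-=2\epsilon\,Q_t(du)\sum_jc_j\{\tilde G_j(dy-B_ju)-\tilde G_j(dy-B_ju_0)\}.$$

In both cases, for fixed $\epsilon$, the total variation distance between $P^+$ and $P^-$ tends to zero as $t\to\infty$. As $\epsilon\to0$, both parameters tend to $\xi$, uniformly in $t$.

Take $\epsilon=\delta_N/\|c\|$, and take $t$ so large that the $N$-fold product laws are within $1/3$ in total variation. The events $\{\|\hat\pi-\pi^+\|<\delta_N\}$ and $\{\|\hat\pi-\pi^-\|<\delta_N\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$. Let $\xi_N$ be the parameter with the larger one. ∎
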